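\documentclass{article}
\usepackage{amsmath,amssymb,mathrsfs,bm,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Xset}{\mathbb{X}}
\newcommand{\Zset}{\mathbb{Z}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Vscr}{\mathscr{V}}
\newcommand{\Gfk}{\mathfrak{G}}
\newcommand{\proj}{\pi_{\Zset}}
\newcommand{\vnorm}[1]{\left\|#1\right\|}
\newcommand{\mean}[1]{\overline{#1}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{\bf A Short Convergence Proof for the Distributed Dual Subgradient Method with Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Liu, Bose, Nguyen, Guo, Doan and Beck. It states that the distributed dual subgradient (DDSG) method with averaging and a constant step-size has an $\Ocal(1/\sqrt{T})$ last-iterate guarantee, with inverse linear dependence on the spectral gap of the network. The existing proof follows the centroid of the agents' dual states and shows separately that every agent stays near it. Ours is a one-step estimate on a single potential, built from the agents' own projected states. It needs neither a bound on the consensus error nor Lipschitz continuity of the constraints, and it covers instances in which no uniform consensus bound holds.
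\end{abstract}

\section{Introduction}
\label{sec:intro}

When the data of an optimization problem are spread over a network, the agents who hold them must reach a solution through local computation and messages to their neighbors. We consider agents with private costs and shared resources, who face the problem
\begin{equation}
\begin{aligned}
\Pcal:\quad & \text{minimize} && \sum_{j=1}^N f_j(\bm{x}_j),\\
& \text{subject to} && \sum_{j=1}^N \bm{g}^{\rm E}_j(\bm{x}_j)=0,
\quad \sum_{j=1}^N \bm{g}^{\rm I}_j(\bm{x}_j)\le 0,\\
&&& \bm{x}_j\in\Xset_j\subseteq\Rset^{n_j},\quad j=1,\ldots,N.
\end{aligned}
\end{equation}
Each $\Xset_j$ is compact and convex. On it, $f_j$ and $\bm{g}^{\rm I}_j$ are convex and continuous, and $\bm{g}^{\rm E}_j$ is affine. Messages travel along the edges of an undirected graph $\Gfk$.

Dual subgradient methods put a price on the shared constraints and let each agent respond to it. Nesterov and Shikhman \cite{NS} built primal and dual averaging into this iteration and obtained guarantees for its last iterate. Liang, Wang and Yin \cite{LWY} removed the need for a central price setter and proved an $\Ocal(\log T/\sqrt{T})$ rate with decaying step-sizes. Liu, Bose, Nguyen, Guo, Doan and Beck \cite[Theorem~1]{LBN} adapted that analysis to obtain $\Ocal(1/\sqrt{T})$ with a constant step-size. For a closely related double averaging scheme, Liu, Li and Shi \cite{LLS} had established a rate of the same order.

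The proofs in \cite{LLS,LBN} follow the plan of Duchi, Agarwal and Wainwright \cite{DAW}. One analyzes the centroid of the agents' states as a perturbed centralized method. One then controls the perturbation by unrolling the consensus recursion into a geometric series. In \cite{LBN}, both parts rest on a further estimate, which bounds the increments of the dual states through a Lipschitz constant of the constraints. We know of no earlier proof of the theorem that departs from this plan.

In this paper, we prove the theorem without showing that the agents are close to agreement. Our potential contains the squared norms of the \emph{local} projected states, in place of that of the centroid. In one iteration, a disagreement of size $\delta$ raises the potential by at most a multiple of $\delta$, while averaging with neighbors lowers it by at least a multiple of $\delta^2$. The net change is bounded above whatever $\delta$ may be. Thus, the consensus estimate and the increment estimate both drop out. We state the result in Section~\ref{sec:algorithm} and prove it in Section~\ref{sec:proof}. Appendix~\ref{sec:example} shows that the consensus estimate is not implicit in our argument, as it can fail under our hypotheses.

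Several ingredients are borrowed. Inequality \eqref{eq:leader} below is the one-step form of the estimate behind the method of \cite{NS}, also used in step~(a) of the proof in \cite{LBN}. The short argument for the lower bound is that of \cite{LBN}. Adding squared constraint backlogs to a cost is the drift-plus-penalty idea in \cite{Neely}. The loss in a sum of squares under doubly stochastic averaging is a standard tool for consensus (see \cite[Lemma~1]{NOOT}), and averaging is treated as a quadratic penalty on disagreement in the analysis of decentralized gradient descent in \cite{YLY}. Our contribution is to see that this loss, applied to the projected states, pays for every network error in the DDSG method with averaging.

\section{The averaged dual subgradient method and its guarantee}
\label{sec:algorithm}

We keep the notation of \cite{LBN}. Stack the $M^{\rm E}$ entries of $\bm{g}_j^{\rm E}$ and the $M^{\rm I}$ entries of $\bm{g}_j^{\rm I}$ into $\bm{g}_j$. Multipliers lie in $\Zset:=\Rset^{M^{\rm E}}\times\Rset_+^{M^{\rm I}}$. The projection $\proj$ on this cone leaves the first $M^{\rm E}$ entries unchanged and replaces the others by their positive parts. The Lagrangian and the dual function of agent $j$ are
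\[
\Lcal_j(\bm{x}_j,\bm{z}):=f_j(\bm{x}_j)+\bm{z}^\top\bm{g}_j(\bm{x}_j),
\qquad
\Dcal_j(\bm{z}):=\min_{\bm{x}_j\in\Xset_j}\Lcal_j(\bm{x}_j,\bm{z}).
\]
As in \cite{LBN}, assume that $\sum_j\Lcal_j$ has a saddle point $(\bm{x}^\star,\bm{z}^\star)$ with $\bm{z}^\star\in\Zset$. The optimal value of $\Pcal$ is then $\Pcal^\star=\sum_j\Dcal_j(\bm{z}^\star)$. Fix positive constants $D_\star$ and $D_g$ such that $\vnorm{\bm{z}^\star}\le D_\star$ and $\vnorm{\bm{g}_j}\le D_g$ on $\Xset_j$ for all $j$. All norms are Euclidean.

Let $\bm{W}\in\Rset^{N\times N}$ be doubly stochastic, irreducible and aperiodic, with $W_{jk}\ne0$ exactly when $(j,k)$ is an edge of $\Gfk$. Its second largest singular value $\sigma:=\sigma_2(\bm{W})$ is less than one. Indeed, the stochastic matrix $\bm{W}^\top\bm{W}$ has the same zero pattern as the irreducible matrix $\bm{W}^2$, so its largest eigenvalue $1$ is simple.

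Given a horizon $T$ and a step-size $\eta>0$, the method starts from $\bm{z}_j(1)=\bm{Z}_j(0)=0$ and any $\bm{x}_j(0)\in\Xset_j$. For $t=1,\ldots,T$, agent $j$ computes
\begin{subequations}
\label{eq:alg}
\begin{align}
\bm{X}_j(t)&\in\argmin_{\bm{x}_j\in\Xset_j}\ \Lcal_j(\bm{x}_j,\bm{z}_j(t)),
\label{eq:alg.X}\\
\bm{x}_j(t)&=\tfrac{t-1}{t}\,\bm{x}_j(t-1)+\tfrac1t\,\bm{X}_j(t),
\label{eq:alg.x}\\
\bm{Z}_j(t)&=\sum_{k=1}^N W_{jk}\bm{Z}_k(t-1)+t\bm{g}_j(\bm{x}_j(t))-(t-1)\bm{g}_j(\bm{x}_j(t-1)),
\label{eq:alg.Z}\\
\bm{z}_j(t+1)&=\tfrac{t}{t+1}\,\bm{z}_j(t)+\tfrac1{t+1}\,\proj[\eta\bm{Z}_j(t)].
\label{eq:alg.z}
\end{align}
\end{subequations}
Write $\mean{\bm{Z}}(t):=\frac1N\sum_j\bm{Z}_j(t)$ and $\mean{\bm{z}}(t):=\frac1t\sum_{s=1}^t\proj[\eta\mean{\bm{Z}}(s-1)]$. Performance is measured by the duality gap plus a penalty on the constraint violation $r$,
\[
\Vscr_T:=\sum_{j=1}^N\big[f_j(\bm{x}_j(T))-\Dcal_j(\mean{\bm{z}}(T))\big]+\frac{\eta T}{2N}\,r^2,
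\qquad
r:=\bigg\|\proj\bigg[\sum_{j=1}^N\bm{g}_j(\bm{x}_j(T))\bigg]\bigg\|.
\]
The following is \cite[Theorem~1]{LBN}, with the constants made explicit.

\begin{theorem}
\label{thm:main}
Let $\eta_0>0$, $T\ge1$ and $\eta=\eta_0/\sqrt{T}$. Then the iterates of \eqref{eq:alg} obey
\begin{equation}
\Pcal^\star-\sum_{j=1}^N\Dcal_j(\mean{\bm{z}}(T))-\frac{C_2}{\sqrt T}
\ \le\ \Vscr_T\ \le\
\frac1{\sqrt T}\left(\frac{C_0}{1-\sigma_2(\bm{W})}+C_1\right),
\label{eq:result}
\end{equation}
where the positive constants
\[
C_0=4\eta_0N^2D_g^2,\qquad C_1=\frac{\eta_0ND_g^2}{2},\qquad C_2=\frac{ND_\star^2}{2\eta_0}
\]
are the same for every $T$ and every graph $\Gfk$ on the $N$ agents.
\end{theorem}

The statement in \cite{LBN} leaves the constants unspecified. Its proof gives the same $C_2$, along with $C_0=2\eta_0N^{3/2}D_gD_Z$ and $C_1=\eta_0ND_Z^2/2$. There, $D_Z=D_g+L_gD_\Xset$, where $L_g$ is a Lipschitz constant of the $\bm{g}_j$'s and $D_\Xset$ bounds the diameters of the $\Xset_j$'s. Our $C_1$ is no larger. Neither value of $C_0$ dominates the other: ours has an extra factor $2\sqrt{N}$, but has $D_g$ in place of $D_Z$. A finite $L_g$ exists when the constraints are convex on a neighborhood of $\Xset_j$, but convexity and continuity on $\Xset_j$ alone do not provide one.

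\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

Write $\bm{a}\preceq\bm{b}$ if the two vectors agree in their first $M^{\rm E}$ entries and $\bm{a}\le\bm{b}$ in the others. Checking one entry at a time, we have
\begin{equation}
\bm{a}\preceq\proj[\bm{a}],
\qquad\text{and}\qquad
\bm{a}\preceq\bm{b}\ \Longrightarrow\ \vnorm{\proj[\bm{a}]}\le\vnorm{\bm{b}}.
\label{eq:order}
\end{equation}
Let $\bm{u}_j(t):=\proj[\bm{Z}_j(t)]$, set $\bm{z}_j(0)=\mean{\bm{z}}(0)=0$, and define the potential
\[
\Phi(t):=\sum_{j=1}^N\Big\{\,t\big[f_j(\bm{x}_j(t))-\Dcal_j(\bm{z}_j(t))\big]
+tD_g\vnorm{\bm{z}_j(t)-\mean{\bm{z}}(t)}
+\frac\eta2\vnorm{\bm{u}_j(t)}^2\Big\}.
\]

\subsection{Upper bounding $\Vscr_T$}

Since $\Phi(0)=0$, the upper bound in \eqref{eq:result} follows from two claims:
\begin{enumerate}[label=(\alph*)]
\item The potential dominates the metric, i.e., $T\Vscr_T\le\Phi(T)$.
\item For $t=1,\ldots,T$, its increment satisfies
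\[
\frac{\Phi(t)-\Phi(t-1)}{\eta}\le\frac{4N^2D_g^2}{1-\sigma}+\frac{ND_g^2}{2}.
\]
\end{enumerate}

\noindent$\bullet$ \emph{Step (a). Comparing the metric with the potential:}
As a minimum of $D_g$-Lipschitz functions, $\Dcal_j$ is $D_g$-Lipschitz. Hence the first two terms of $\Phi(T)$ dominate $T$ times the duality gap in $\Vscr_T$. The columns of $\bm{W}$ sum to one, so summing \eqref{eq:alg.Z} over $j$ and $t$ gives
\[
T\sum_j\bm{g}_j(\bm{x}_j(T))=\sum_j\bm{Z}_j(T)\preceq\sum_j\bm{u}_j(T).
\]
By \eqref{eq:order} and the Cauchy--Schwarz inequality, $T^2r^2\le N\sum_j\vnorm{\bm{u}_j(T)}^2$. Hence the third term of $\Phi(T)$ dominates $T$ times the penalty in $\Vscr_T$.

\medskip
\noindent$\bullet$ \emph{Step (b). Bounding the increment of the potential:}
Fix $t$ and abbreviate
\[
\bm{u}_j:=\bm{u}_j(t-1),\quad
\bm{w}_j:=\sum_kW_{jk}\bm{u}_k,\quad
\bm{v}:=\proj[\mean{\bm{Z}}(t-1)],\quad
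\bm{G}_j:=\bm{g}_j(\bm{X}_j(t)).
\]
The initialization, \eqref{eq:alg.z} and the definition of $\mean{\bm{z}}$ give
\begin{equation}
t\bm{z}_j(t)=(t-1)\bm{z}_j(t-1)+\eta\bm{u}_j,
\qquad
t\mean{\bm{z}}(t)=(t-1)\mean{\bm{z}}(t-1)+\eta\bm{v}.
\label{eq:sums}
\end{equation}
We take agent $j$'s three terms in $\Phi$ in turn. By \eqref{eq:alg.X} and \eqref{eq:sums}, and then by the definition of $\Dcal_j$ and the convexity of $f_j$,
\begin{equation}
\begin{aligned}
t\Dcal_j(\bm{z}_j(t))
&=(t-1)\Lcal_j(\bm{X}_j(t),\bm{z}_j(t-1))+f_j(\bm{X}_j(t))+\eta\bm{u}_j^\top\bm{G}_j\\
&\ge(t-1)\Dcal_j(\bm{z}_j(t-1))\\
&\qquad+tf_j(\bm{x}_j(t))-(t-1)f_j(\bm{x}_j(t-1))+\eta\bm{u}_j^\top\bm{G}_j.
\end{aligned}
\label{eq:leader}
\end{equation}
So the first term grows by at most $-\eta\bm{u}_j^\top\bm{G}_j$. By \eqref{eq:sums} and the triangle inequality, the second grows by at most $\eta D_g\vnorm{\bm{u}_j-\bm{v}}$. For the third, use $\bm{Z}_k(t-1)\preceq\bm{u}_k$ in \eqref{eq:alg.Z}. As $\bm{g}_j^{\rm E}$ is affine and $\bm{g}_j^{\rm I}$ is convex, we get $\bm{Z}_j(t)\preceq\bm{w}_j+\bm{G}_j$, and \eqref{eq:order} yields
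\[
\vnorm{\bm{u}_j(t)}^2\le\vnorm{\bm{w}_j+\bm{G}_j}^2\le\vnorm{\bm{w}_j}^2+2\bm{w}_j^\top\bm{G}_j+D_g^2.
\]
Adding the three estimates, with $(\bm{w}_j-\bm{u}_j)^\top\bm{G}_j\le D_g\vnorm{\bm{u}_j-\bm{w}_j}$, we obtain
\begin{equation}
\begin{aligned}
\frac{\Phi(t)-\Phi(t-1)}{\eta}
&\le D_g\sum_j\big(\vnorm{\bm{u}_j-\bm{w}_j}+\vnorm{\bm{u}_j-\bm{v}}\big)\\
&\qquad-\frac12\sum_j\big(\vnorm{\bm{u}_j}^2-\vnorm{\bm{w}_j}^2\big)+\frac{ND_g^2}{2}.
\end{aligned}
\label{eq:drift}
\end{equation}

Let $\delta$ be the diameter of the smallest axis-parallel box containing $\bm{u}_1,\ldots,\bm{u}_N$. This box contains the convex combinations $\bm{w}_j$. It also contains $\bm{v}$, because a mean lies between a minimum and a maximum, and $\proj$ acts on each entry by a nondecreasing map. So the first sum in \eqref{eq:drift} is at most $2N\delta$.

The symmetric matrix $\bm{I}-\bm{W}^\top\bm{W}$ annihilates constant vectors, and its other eigenvalues are at least $1-\sigma^2\ge1-\sigma$. Thus, every $\bm{a}\in\Rset^N$ with mean entry $\mean{a}$ satisfies
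\[
\vnorm{\bm{a}}^2-\vnorm{\bm{W}\bm{a}}^2
\ge(1-\sigma)\sum_j(a_j-\mean{a})^2
\ge\frac{1-\sigma}{2}\Big(\max_ja_j-\min_ja_j\Big)^2.
\]
Take $a_j$ to be the $m$-th entry of $\bm{u}_j$ and add over $m$. This shows that the second sum in \eqref{eq:drift} is at least $(1-\sigma)\delta^2/2$. Claim (b) follows, since for every $\delta$,
\[
2ND_g\,\delta-\frac{1-\sigma}{4}\,\delta^2\le\frac{4N^2D_g^2}{1-\sigma}.
\]

\subsection{Lower bounding $\Vscr_T$}

We have $\Pcal^\star\le\sum_j\Lcal_j(\bm{x}_j(T),\bm{z}^\star)$. Also, $\bm{a}^\top\bm{z}^\star\le\proj[\bm{a}]^\top\bm{z}^\star$ for every $\bm{a}$, because $\bm{z}^\star\in\Zset$. Therefore,
\begin{equation}
\Pcal^\star-\sum_jf_j(\bm{x}_j(T))\le D_\star r\le\frac{\eta T}{2N}\,r^2+\frac{ND_\star^2}{2\eta T}.
\label{eq:lower}
\end{equation}
The last term equals $C_2/\sqrt T$. Adding $\sum_j[f_j(\bm{x}_j(T))-\Dcal_j(\mean{\bm{z}}(T))]$ to both sides gives the lower bound in \eqref{eq:result} and completes the proof. \hfill$\square$

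\section{Concluding Remarks}

We have derived the $\Ocal(1/\sqrt T)$ guarantee of \cite{LBN} from a one-step estimate that holds however far apart the agents are. The same proof covers two variations. Replacing $\mean{\bm{z}}$ by $\bm{z}_k$ and $\bm{v}$ by $\bm{u}_k$ throughout gives \eqref{eq:result} at the multiplier $\bm{z}_k(T)$ held by any one agent $k$. Also, $\bm{W}$ may change between iterations, provided that each matrix is doubly stochastic with second singular value at most a common $\sigma<1$.

The theorem also controls the constraint violation by itself, through a standard saddle point argument. Write the upper bound in \eqref{eq:result} as $C'/\sqrt T$. Weak duality and the first inequality in \eqref{eq:lower} give
\[
\frac{C'}{\sqrt T}\ge\Vscr_T\ge\frac{\eta T}{2N}\,r^2-D_\star r\ge\frac{\eta T}{4N}\,r^2-\frac{2C_2}{\sqrt T}.
\]
Hence $r^2\le4N(C'+2C_2)/(\eta_0T)$. The violation is thus $\Ocal(T^{-1/2})$, which improves the $\Ocal(T^{-1/4})$ estimate in \cite{LBN} and agrees with the experiments reported there.

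\appendix
\section*{Appendix}
\section{The consensus error need not stay bounded}
\label{sec:example}

Step (c) of the proof in \cite{LBN} bounds $\sum_j\|\bm{Z}_j(t)-\mean{\bm{Z}}(t)\|$ uniformly in $t$ and $T$. The following example, which is not needed for Theorem~\ref{thm:main}, shows that such a bound can fail for constraints that are not Lipschitz. Take $N=2$, all $W_{jk}=\frac12$, $\Xset_1=\Xset_2=[0,1]$, and two inequality constraints, with
\[
f_1(x)=x,\qquad \bm{g}_1(x)=\big(\tfrac12-x,\ -\sqrt{x}\,\big),\qquad f_2=0,\qquad \bm{g}_2=0.
\]
Slater's condition holds at $x_1=1$, and there is a saddle point with $x_1^\star=\frac12$ and $\bm{z}^\star=(1,0)$. So Theorem~\ref{thm:main} applies.

Suppose that $X_1(s)=0$ for $1\le s<t$. Then \eqref{eq:alg} gives $\bm{Z}_1(s)=(\frac{s+1}{4},0)$ for these $s$, and
\[
\bm{z}_1(t)=(\lambda(t),0),\qquad \lambda(t):=\frac{\eta(t-1)(t+2)}{8t}.
\]
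At time $t$, agent~1 therefore minimizes $(1-\lambda(t))x$ over $[0,1]$. With ties broken in favor of $0$, it chooses $0$ until the first time $\tau$ at which $\lambda(\tau)>1$. This time is $\tau=8\sqrt T/\eta_0+\Ocal(1)$, which is at most $T$ for large $T$. Then $X_1(\tau)=1$ and $x_1(\tau)=1/\tau$. By \eqref{eq:alg.Z}, the second entries of $\bm{Z}_1(\tau)$ and $\bm{Z}_2(\tau)$ are $-\sqrt\tau$ and $0$. The consensus error at time $\tau$ is thus at least $\sqrt\tau$, which grows like $T^{1/4}$.

\begin{thebibliography}{9}

\bibitem{DAW}
J.~C. Duchi, A.~Agarwal, and M.~J. Wainwright.
Dual averaging for distributed optimization: Convergence analysis and network scaling.
\emph{IEEE Transactions on Automatic Control}, 57(3):592--606, 2012.

\bibitem{LWY}
S.~Liang, L.~Y. Wang, and G.~Yin.
Distributed dual subgradient algorithms with iterate-averaging feedback for convex optimization with coupled constraints.
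\emph{IEEE Transactions on Cybernetics}, 51(5):2529--2539, 2021.

\bibitem{LLS}
C.~Liu, H.~Li, and Y.~Shi.
A unitary distributed subgradient method for multi-agent optimization with different coupling sources.
\emph{Automatica}, 114, 2020. arXiv:1809.06008.

\bibitem{LBN}
H.~Liu, S.~Bose, H.~D. Nguyen, Y.~Guo, T.~T. Doan, and C.~L. Beck.
Distributed dual subgradient methods with averaging and applications to grid optimization.
arXiv:2107.07061, 2021.

\bibitem{NOOT}
A.~Nedi\'c, A.~Olshevsky, A.~Ozdaglar, and J.~N. Tsitsiklis.
On distributed averaging algorithms and quantization effects.
\emph{IEEE Transactions on Automatic Control}, 54(11):2506--2517, 2009. Numbering as in arXiv:0711.4179.

\bibitem{Neely}
M.~J. Neely.
\emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}.
Morgan \& Claypool, 2010.

\bibitem{NS}
Yu.~Nesterov and V.~Shikhman.
Dual subgradient method with averaging for optimal resource allocation.
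\emph{European Journal of Operational Research}, 270(3):907--916, 2018.

\bibitem{YLY}
K.~Yuan, Q.~Ling, and W.~Yin.
On the convergence of decentralized gradient descent.
\emph{SIAM Journal on Optimization}, 26(3):1835--1854, 2016.

\end{thebibliography}

\end{document}
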